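# The Square-Root Law: Tight Analysis of Convexly Regularized SGD with Applications to Sparse Online Learning and Mini-Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well stochastic gradient descent (SGD) with a convex regularizer can exploit sparsity. For a $k$-sparse linear target in dimension $d$, the known guarantees for truncated gradient and related proximal methods grow linearly with $d$, whereas dual averaging and mirror descent pay only $\log d$. We show that the correct order for the proximal methods is $\sqrt{kd}$. Soft thresholding at a level proportional to the current residual has regret $O(\sqrt{kd})$ on noiseless Gaussian data. Conversely, once $k$ exceeds an absolute constant, no adaptive choice of step sizes in $[0,1]$ and symmetric separable convex regularizers does better. The lower bound extends to all symmetric convex regularizers, up to an arbitrarily small power of $d$ that disappears when $k$ is polynomial in $d$. With mini-batches of size $b$, the optimal regret has order $b+\sqrt{kd}\,e^{-\Theta(b/k)}$, so batching saves a polynomial factor in the number of samples. For noisy, well-conditioned designs with six moments, we obtain the rate $\sigma^2\sqrt{kd}/n$. The lower bound tracks the energy distance between the empirical laws of the relevant and the irrelevant coordinates.

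## I. Introduction

### A. Motivations

An online learner is *attribute efficient* if it pays only logarithmically for irrelevant features [1]. For sparse linear targets, multiplicative updates and $p$-norm mirror descent have this property [2]–[4]. Under statistical assumptions, so does a Euclidean form of dual averaging [5], [6]. Plain SGD does not: its regret grows linearly with the dimension $d$. The most direct remedy is to follow each gradient step with a proximal step for a sparsity-promoting penalty, as in truncated gradient [7], FOBOS [8] and $\ell_1$-projected SGD [9].

Does this remedy work? The existing guarantees for these methods scale with the squared Euclidean norm of a feature vector, and hence with $d$. The existing lower bounds for gradient methods rest on linearity or rotation invariance [10]–[12], and a proximal step destroys both. To our knowledge, the whole range between $\log d$ and $d$ has remained open, even for Gaussian features. In this paper we close the gap. We also determine what can be gained from a different penalty, from adaptive tuning, and from mini-batches.

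### B. Examples of Regularized Online Algorithms

Unless stated otherwise, the samples are i.i.d. with
$$y=a^\top\xi+\varepsilon,\qquad a\sim\mathcal N(0,I_d),\quad \varepsilon\sim\mathcal N(0,\sigma^2),$$
where $a$ and $\varepsilon$ are independent and $\xi$ has at most $k$ nonzero entries. Starting from $x_0=0$, step $t$ receives $b$ fresh samples, computes the residuals $r_{t,\ell}=a_{t,\ell}^\top x_t-y_{t,\ell}$, and sets
$$z_t=x_t-\frac{\eta_t}{b}\sum_{\ell=1}^b r_{t,\ell}\,a_{t,\ell},\qquad x_{t+1}=\operatorname{prox}_{\Phi_t}(z_t).\tag{1}$$
Here $\operatorname{prox}_\Phi(z)=\arg\min_x\{\Phi(x)+\frac12\|x-z\|^2\}$. Each regularizer $\Phi_t$ is closed, proper, convex and *symmetric*, meaning invariant under permutations and sign changes of the coordinates.

**Example 1 (Separable penalties).** For $\Phi_t=\lambda_t\|\cdot\|_1$, the proximal map is the soft threshold $\mathcal S_{\lambda_t}$, where $\mathcal S_\lambda(z)_i=\operatorname{sgn}(z_i)(|z_i|-\lambda)_+$. This gives FOBOS and the convex version of truncated gradient, including the variant that thresholds only once every several steps. The elastic net is another separable penalty.

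**Example 2 (Nonseparable penalties).** Projection onto an $\ell_1$ ball, the sorted $\ell_1$ norm, the $k$-support norm and $\|\cdot\|_1^2$ also fit (1).

We measure performance on the first $n=bT$ samples by the regret, that is, the expected excess square loss of the online predictions:
$$\mathrm{Reg}_n=b\sum_{t<T}\mathbf E\|x_t-\xi\|^2 .$$

### C. Contributions and Outline

We prove three results.

1. Soft thresholding has regret $O(b+\sqrt{kd}\,e^{-cb/k})$ in the noiseless model (Theorem 1).
2. A bound of the same form holds from below, even if the algorithm is tuned with knowledge of $\xi$ (Theorem 2).
3. The improvement from $d$ to $\sqrt{kd}$ persists with noise, correlated features and heavy tails (Theorem 3).

Section II states the results, and Section III explains the ideas behind the lower bound. Sections IV and V contain the proofs. Routine probabilistic estimates are in the Appendix.

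*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ the $\ell_p$ norm, and $\|\cdot\|_{L^p}$ the $p$th moment norm. The set $S$ has size $k$ and contains the support of $\xi$, and $N$ is its complement. We write $u_t=x_t-\xi$, and $\mathcal F_t$ for the history before step $t$. The variable $G$ is standard normal. Positive constants $c,C$ may change from line to line. Integrals without limits are over $[0,\infty)$.

## II. Summary of Main Results

### A. The Origin of $\sqrt{kd}$: A Formal Calculation in 1-D

The following heuristic is not used in the proofs. Take $b=1$, $\sigma=0$, a small step size $\eta$ and the threshold $\eta\lambda$. Let $R$ be the current error $\|u_t\|$. An irrelevant coordinate behaves like the diffusion
$$dX=-\eta\lambda\operatorname{sgn}(X)\,dt+\eta R\,dB$$
(cf. [13]). Its stationary law is Laplace, with variance $\eta^2R^4/(2\lambda^2)$. Each relevant coordinate is biased by $\lambda$. Together these effects contribute a squared error of
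$$k\lambda^2+\frac{d\,\eta^2R^4}{2\lambda^2}\ \ge\ \eta R^2\sqrt{2kd}.$$
For the error to decrease, this must be smaller than $R^2$, which forces $\eta\lesssim1/\sqrt{kd}$. The relevant coordinates then need about $1/\eta\gtrsim\sqrt{kd}$ steps to reach their targets.

### B. The Regret of Soft Thresholding

**Theorem 1.** There are absolute constants $\kappa_0,c,C$ such that the following holds. Let $\sigma=0$, $1\le k\le d$ and $b\ge1$, and put
$$\Lambda=b+\sqrt{kd}\,\exp\Big(-\frac{\kappa_0^2b}{48k}\Big).$$
Run (1) with $\Phi_t=\lambda_t\|\cdot\|_1$, where
$$\eta_t=\eta=\frac{\kappa_0^2b}{\Lambda},\qquad \lambda_t=\frac{\eta\kappa_0}{\sqrt k}\Big(\frac1b\sum_\ell r_{t,\ell}^2\Big)^{1/2}.$$
Then for every $T\ge0$,
$$b\sum_{t\ge T}\mathbf E\|x_t-\xi\|^2\le C\Lambda\,e^{-cbT/\Lambda}\|\xi\|^2 .$$

**Remark 1.** For $b=1$ the total regret is $O(\sqrt{kd}\,\|\xi\|^2)$. A tail average of the iterates reaches relative error $\epsilon$ after $O(\sqrt{kd}\log(2/\epsilon))$ samples.

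### C. The Limits of Convex Regularization

Let $\eta_t\in[0,1]$ be any $\mathcal F_t$-measurable step size. (The value $\eta_t=1$ is the exact Newton step for the population loss.) We consider two classes of algorithms.

- **(S)** $\Phi_t$ is separable, and is chosen from $\mathcal F_t$ and the residuals of step $t$.
- **(G)** $\Phi_t$ is any symmetric convex regularizer, and may be chosen after seeing the entire batch.

In both classes, all choices may depend on $\xi$. The algorithm of Theorem 1 belongs to (S).

**Theorem 2.** Put $\omega=1$ in class (S). In class (G), fix $\delta\in(0,1/3]$, put $\omega=1+d^\delta/\sqrt k$, and let the constants depend on $\delta$. Suppose that $C\le k\le d/2$, that $\sigma\ge0$, and that $\xi$ has $k$ entries equal to $\pm k^{-1/2}$. Then, for all $b$ and $n=bT$,
$$\mathbf P\Big(\min_{t<T}\|x_t-\xi\|\le\tfrac16\Big)\le C\omega\,e^{Cb/k}\,\frac{\mathrm{Reg}_n}{\sqrt{kd}},\tag{2}$$
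and
$$\mathrm{Reg}_n\ge c\min\Big\{n,\ b+\omega^{-1}\sqrt{kd}\,e^{-Cb/k}\Big\}.\tag{3}$$

Combining the two theorems gives the optimal regret.

**Corollary 1.** Let $\sigma=0$ and $C\le k\le d/2$. The smallest worst-case value of $\mathrm{Reg}_\infty$ over $k$-sparse unit targets that is attainable in class (S) lies between
$$c\big(b+\sqrt{kd}\,e^{-Cb/k}\big)\qquad\text{and}\qquad C\big(b+\sqrt{kd}\,e^{-cb/k}\big).$$
In particular, it is $\Theta(\sqrt{kd})$ for all $b\le k$. The same holds in class (G) when $k\ge d^{2\delta}$.

**Remark 2.** With $b\le k$, no algorithm in either class is attribute efficient. If its risk stays bounded, then by (2) it needs $\Omega(\sqrt{kd}/\omega)$ samples before any iterate is likely to be close to $\xi$. A batch size of $Ck\log(ed/k)$ reduces the regret to $O(k\log(ed/k))$. Batches of this order are also necessary: in class (S) with $d/k\ge C$, even the regret $k(d/k)^{1/4}$ requires $b\ge ck\log(d/k)$.

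**Remark 3.** The lower bound concerns the iterates with which the learner predicts. It does not cover arbitrary post-processing or nonconvex maps such as hard thresholding. Dual averaging lies outside (1) because it retains the unshrunk vector.

### D. Noisy Observations and General Designs

**Theorem 3.** Let the samples be i.i.d. with $y=a^\top\xi+\varepsilon$, $\mathbf E[a\varepsilon]=0$ and $\mathbf E\varepsilon^2=\sigma^2$. Suppose that, for some $M\ge1$ and all $u$,
$$M^{-1}\|u\|\le\|a^\top u\|_{L^2}\le\|a^\top u\|_{L^6}\le M\|u\|,\qquad \|\varepsilon\|_{L^6}\le M\sigma .$$
There are constants $\kappa_0,C_0,C$, depending only on $M$, with the following property. Put $t_0=C_0\sqrt{kd}$ and $\nu_t=(1+t/t_0)^{-1/2}$. Run (1) with $b=1$, $\Phi_t=\lambda_t\|\cdot\|_1$ and
$$\eta_t=\frac{\kappa_0^3\nu_t^2}{\sqrt{kd}},\qquad \lambda_t=\frac{\eta_t\kappa_0\nu_t}{\sqrt k}\,|r_t| .$$
Then for every even $n\ge t_0$,
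$$\frac2n\sum_{n/2\le t<n}\mathbf E\|x_t-\xi\|^2\le C\Big(\frac{\sigma^2\sqrt{kd}}{n}+\frac{\|\xi\|^2\,kd}{n^2}\Big).$$

The tuning requires neither $\sigma$ nor $\|\xi\|$.

### E. Connections to Earlier Work

The square-loss bound of Langford, Li and Zhang [7] requires a step size below $1/(2\max\|a\|^2)$, and so gives regret of order $d\|\xi\|^2$ for dense features. The analyses in [8], [9] are likewise Euclidean. McMahan [14] explained why dual averaging produces sparser iterates than FOBOS and confirmed the difference experimentally. Steinhardt, Wager and Liang [6] proved regret logarithmic in $d$ for a dual averaging scheme, assuming bounded gradients and a condition on the design. Theorem 2 shows that the disadvantage of (1) is polynomial in $d$ and cannot be removed by tuning.

Lower bounds are known for additive algorithms [10], for rotation-invariant algorithms [11], and for unconstrained linear updates with any preconditioner [12]. Theorem 1 shows that a regret lower bound linear in $d$ cannot hold for (1) in our model. Its large-batch end agrees with the theory of full-gradient methods [15].

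Wang, Mattingly and Lu [13] described regularized online regression through the joint empirical measure of the iterate and the target. They proved a Fokker–Planck limit for it in a scaling that corresponds to $k\propto d$. Our potential is a functional of that measure, but our arguments are nonasymptotic and do not use their limit theorem. A static analogue of Section II-A is the failure of the Laplace posterior to contract at the sparse rate [16].

Among our tools, the energy distance is classical [17]. The reduction of symmetric proximal maps to scalar maps is in the spirit of [18]. Bounding a moment through the drift of the next higher power is standard in queueing theory [19].

## III. Main Ideas and Insights

### A. The Gradient Step

**Lemma 1.** Fix $t$ and drop it from the notation. Suppose that $R^2:=\|u\|^2+\sigma^2>0$, and put $v=u/R$ and $\chi^2=R^{-2}\sum_\ell r_\ell^2$. Given $\mathcal F_t$, the variable $\chi^2$ is chi-square with $b$ degrees of freedom, and
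$$z=(1-\gamma)x+\gamma\xi+hY,\qquad \gamma=\frac{\eta\chi^2}{b},\quad h=\frac{\eta R\chi}{b},\tag{4}$$
where $Y\sim\mathcal N(0,I-vv^\top)$ is independent of the residuals.

*Proof.* We have $r_\ell\sim\mathcal N(0,R^2)$ and $a_\ell=(r_\ell/R)v+Y_\ell$, where $Y_\ell\sim\mathcal N(0,I-vv^\top)$ is independent of $r_\ell$. Substitute this into (1) and take $Y=-\sum_\ell r_\ell Y_\ell/(R\chi)$. ∎

Thus all coordinates receive nearly the same noise, and the relevant ones differ only by a small shift.

### B. The Proximal Step

Call $\varphi:[0,\infty)\to[0,\infty)$ a *shrinkage function* if it is nondecreasing and 1-Lipschitz, with $\varphi(0)=0$.

**Lemma 2.** If $x'=\operatorname{prox}_\Phi(z)$, then there is a shrinkage function $\varphi$ with $|x'_i|=\varphi(|z_i|)$ for all $i$. If $\Phi$ is separable, $\varphi$ can be chosen independently of $z$.

*Proof.* Let $p$ be a coordinate vector, or a sum or difference of two of them. The reflection across $p^\perp$ is a signed permutation, so it commutes with $\operatorname{prox}_\Phi$. Firm nonexpansiveness, applied to $z$ and its reflection, gives $\langle x',p\rangle^2\le\langle x',p\rangle\langle z,p\rangle$. Hence $x'_i$ lies between $0$ and $z_i$, and $|x'_i|-|x'_j|$ lies between $0$ and $|z_i|-|z_j|$. Now interpolate linearly. In the separable case, take the scalar proximal map. ∎

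### C. A Potential That Shrinkage Cannot Increase

Put $c_i=1/k$ for $i\in S$ and $c_i=-1/(d-k)$ for $i\in N$. Define
$$F_x(y)=\sum_ic_i\mathbf 1\{|x_i|>y\},\qquad \Psi(x)=\int F_x^2=\sum_{i,j}c_ic_j\min(|x_i|,|x_j|).$$
Up to a factor of two, $\Psi$ is the energy distance between the empirical laws of the magnitudes on $S$ and on $N$. It is nonnegative, and $\Psi(\lambda x)=|\lambda|\Psi(x)$. If $|x'_i|=\varphi(|z_i|)$, the double sum gives
$$\Psi(x')=\int F_z^2\,\varphi'\le\Psi(z).\tag{5}$$

For $k\le d/2$ we have $|c_i|\le1/k$, $\sum c_i^2\le2/k$ and $|F_x|\le1$. Therefore
$$|\Psi(x)-\Psi(\tilde x)|\le2\sum_i|c_i||x_i-\tilde x_i|\le3\|x-\tilde x\|/\sqrt k .$$
The target of Theorem 2 has $\Psi(\xi)=k^{-1/2}$, so
$$\|x-\xi\|\le\tfrac16\quad\Longrightarrow\quad\Psi(x)\ge\frac1{2\sqrt k}.\tag{6}$$

Since $\Psi(x_0)=0$, the algorithm must raise the potential, and by (5) only the gradient step can do so. The shift in (4) separates the two laws, while the noise blurs them. The blurring is strong when the irrelevant coordinates are tightly clustered, which is what low risk requires. We will show that, for $b\le k$ and bounded risk, the net gain per sample is $O(1/(k\sqrt d))$.

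The delicate case is a long step followed by strong shrinkage. There we use the loss in (5): collapsing the irrelevant coordinates also pulls down the large relevant ones.

## IV. The Lower Bound: Proofs and Technical Details

By changing signs, we may assume that $\xi=k^{-1/2}\mathbf 1_S$. We first study a step with noise level one. Fix $m\in\mathbb R^d$, $\theta\ge0$ and $\|v\|\le1$, and let
$$z=m+\theta\mathbf 1_S+Y,\qquad Y\sim\mathcal N(0,I-vv^\top).$$
Write
$$\theta_i=\theta\,\mathbf 1\{i\in S\},\qquad s^2=\frac1{d-k}\sum_{i\in N}m_i^2,\qquad A=\theta^2+\frac1k .$$

### A. Dissipation by the Noise

Let $\rho(\mu,y)=\mathbf P(|\mu+G|>y)$, and put
$$g(y)=\sum_ic_i\,\rho(m_i,y),\qquad D=\Psi(m)-\int g^2 .$$

**Lemma 3.** We have $D\ge0$, $g(y)^2\le yD$ and $|g'|\le\min(1,2\sqrt D)$. Moreover,
$$\frac1k\sum_{i\in S}\mathbf E\,g(|m_i+G|)^2\le(1+s)D .$$

*Proof.* Since $\sum c_i=0$, the odd extension of $F_m$ equals $-\frac12\sum_ic_i[\operatorname{sgn}(y-m_i)+\operatorname{sgn}(y+m_i)]$ almost everywhere. Its convolution with the standard normal density is the odd extension of $g$. Plancherel's theorem and the inequality $e^{x}\ge1+x+x^2/2$ for $x\ge0$ give
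$$D\ge\int(g')^2+\frac12\int(g'')^2 .$$
As $g(0)=0$, Cauchy–Schwarz yields $g(y)^2\le yD$. Also $(g')^2\le2\int|g'g''|\le\sqrt2D$. The bound $|g'|\le1$ holds because $g'$ is a difference of two densities, each bounded by one.

Finally, the averages of $\mathbf E g(|m_i+G|)^2$ over $S$ and over $N$ differ by $-\int g^2g'=0$. The average over $N$ is at most $D$ times the average of $\mathbf E|m_i+G|$, hence at most $(1+s)D$. ∎

### B. One Step of the Algorithm

Let $L=L_0(1+\theta)$, where $L_0\ge8$ is an absolute constant fixed below. Split the coordinates into the outer set $O=\{i:|m_i|>L\}$ and its complement $I$. Put
$$\alpha=\frac{|O\cap S|}{k},\qquad \beta=\sum_{i\in O}|c_i|\le\min(2,\ \alpha+s^2).$$
For $B\in\{O,I\}$, define
$$e_B(y)=\sum_{i\in B}c_i\big[\mathbf 1\{|z_i|>y\}-\rho(m_i,y)\big],$$
so that $F_z=g+e_O+e_I$. Finally, let
$$M_j=\sup_{y\ge j}|e_I(y)|,\qquad Q(\varphi)=\sum_{j\ge0}(j+1)^3M_j^2\,\varphi(j+1).$$

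**Proposition 1.** There is a mean-zero function $X$ of $z$ such that, for every shrinkage function $\varphi$ and every $x'$ with $|x'_i|=\varphi(|z_i|)$,
$$\Psi(x')\le\Psi(m)+X+CA\big(s+\varphi(L)\big)+9Q(\varphi).$$

*Proof.* **Step 1: a pathwise inequality.** By (5) and $0\le\varphi'\le1$,
$$\Psi(x')\le\int(g+e_O)^2\varphi'+\int e_O^2+2\int|g\,e_I|\varphi'+2\int e_I^2\varphi'.$$
Let $w_j=\int_j^{j+1}\varphi'\le\min(1,\varphi(j+1))$. By Lemma 3, the last two terms are at most
$$2\sqrt D\sum_j\sqrt{j+1}\,M_jw_j+2\sum_jM_j^2w_j\le\frac D4+9Q(\varphi).$$
Here we used $2\sqrt D\,x\le D/4+4x^2$, and then Cauchy–Schwarz with the weights $(j+1)^{-2}$. Since $(g+e_O)^2\ge g^2/2-e_O^2$, we also have
$$\int(g+e_O)^2\varphi'\le\int(g+e_O)^2+\int e_O^2-\frac12\int g^2(1-\varphi').$$
Together these give
$$\Psi(x')-\Psi(m)\le X_0-\frac12\int g^2(1-\varphi')+9Q(\varphi),$$
where
$$X_0=-\frac{3D}4+2\int g\,e_O+3\int e_O^2 .$$
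Take $X=X_0-\mathbf EX_0$. It remains to prove that, for every $\varphi$,
$$\mathbf EX_0\le\frac12\int g^2(1-\varphi')+CA\big(s+\varphi(L)\big).\tag{7}$$

**Step 2: a general bound on $\mathbf EX_0$.** The function $\Gamma(x)=\int_0^{|x|}g$ is smooth, with $|\Gamma'(x)|=|g(|x|)|$ and $|\Gamma''|\le\min(1,2\sqrt D)$. We have
$$\int g\,e_O=\sum_{i\in O}c_i\big[\Gamma(z_i)-\mathbf E\Gamma(m_i+G)\big].$$
Since $Y_i$ has variance $1-v_i^2$, Taylor's formula gives $|\mathbf E\Gamma(z_i)-\mathbf E\Gamma(m_i+\theta_i+G)|\le v_i^2\sqrt D$. Moreover, $\sum_{O}|c_i|v_i^2\le\max_O|c_i|\le\sqrt{\beta/k}$. Hence
$$\mathbf E\int g\,e_O\le\sqrt{\frac{D\beta}k}+\frac1k\sum_{i\in O\cap S}\mathbf E\big[\Gamma(m_i+\theta+G)-\Gamma(m_i+G)\big].\tag{8}$$
By Taylor's formula, Cauchy–Schwarz and Lemma 3, the last term is at most $\theta\sqrt{\alpha(1+s)D}+\theta^2\alpha/2$. Lemma 6(a) in the Appendix gives
$$\mathbf E\int e_O^2\le2\theta\min(\theta,1)\,\alpha^2+\frac{12\beta}k.\tag{9}$$
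Absorbing the two terms containing $\sqrt D$ into $-3D/4$, we obtain
$$\mathbf EX_0\le CA(1+s)\beta.\tag{10}$$
If $\alpha\le4s^2$, then $(1+s)\beta\le(1+s)\min(2,5s^2)\le Cs$, and (7) follows.

**Step 3: the case $\alpha>4s^2$.** Now $s<1/2$, $\alpha\ge1/k$ and $\beta\le2\alpha$. If $\varphi(L)>1$, then (10) again implies (7). So assume $\varphi(L)\le1$.

Write $g=g_S-g_N$, where $g_S$ and $g_N$ are the averages of $\rho(m_i,\cdot)-\rho(0,\cdot)$ over $S$ and over $N$. Put $H=g_S(L/2)$. By Lemma 4, every term in these averages is nonnegative. Each term with $i\in O$ is at least $1/2$ at the point $L/2$. Thus $H\ge\alpha/2$.

Lemma 4 also shows that $0\le g_N\le s^2/2\le H/4$, and that $g_S(y)/\mathbf P(|G|\le y)$ is nonincreasing. Since $\mathbf P(|G|\le1)>2/3$, it follows that
$$g\ge H/3\ \text{ on }[1,L/2],\qquad |g|\le2H\ \text{ on }[L/2,\infty).$$
The first bound gives
$$\frac12\int g^2(1-\varphi')\ge\frac{H^2}{18}\Big(\frac L2-2\Big)\ge\frac{H^2L}{72}.\tag{11}$$

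For $i\in O$ and $0\le\theta'\le\theta$, we have $|m_i+\theta'+G|\ge L/2$ unless $|G|>L/4$. The second bound and Lemma 3 therefore give
$$\mathbf E|\Gamma'(m_i+\theta'+G)|\le2H+\sqrt{LD}\,e^{-L^2/32}.$$
Since $\theta\le L$ and $\beta/k\le2\alpha^2$, inequality (8) yields $\mathbf E\int g\,e_O\le2\theta\alpha H+C\alpha\sqrt D$. Inequality (9) yields $\mathbf E\int e_O^2\le24(1+\theta)\alpha^2$. Absorbing $\sqrt D$ once more and using $\alpha\le2H$, we find
$$\mathbf EX_0\le C_1(1+\theta)H^2,$$
where $C_1$ does not depend on $L_0$. With $L_0=\max(8,72C_1)$, this and (11) prove (7). ∎

The next step bounds $\varphi$ in terms of the size of the new iterate.

**Proposition 2.** Let $|x'_i|=\varphi(|z_i|)$. Put $\omega=1$ if the shrinkage function $\varphi$ is deterministic, and $\omega=1+d^\delta/\sqrt k$ if it is random and arbitrarily dependent on $z$. Then, for $d\ge20$,
$$\mathbf E\Psi(x')\le\Psi(m)+Ce^{C\theta^2}\Big(\theta^2+\frac\omega k\Big)\Big(s+\sqrt{\mathbf E\|x'\|^2/d}\Big).$$

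*Proof.* Let $K(y)=\#\{i:|z_i|\ge y\}$, so that $\varphi(y)^2K(y)\le\|x'\|^2$. Put $q_j=\exp(-(j-2L)_+^2/2)$.

Suppose first that $\varphi$ is deterministic. At least $d/2$ of the $Y_i$ have variance at least $0.9$. By Lemma 4, $\mathbf EK(y)\ge cd\,e^{-0.6y^2}$, and therefore
$$\varphi(y)\le Ce^{0.3y^2}\sqrt{\mathbf E\|x'\|^2/d}.$$
Lemma 6(b) gives $\mathbf EM_j^2\le CAq_j$. Since $\sum_j(j+1)^3e^{0.3(j+1)^2}q_j\le Ce^{CL^2}$, the claim follows from Proposition 1.

For random $\varphi$, we may take $\varphi$ constant beyond $\max_i|z_i|$, as this does not change $x'$. Then
$$\varphi(y)\le U(y)\frac{\|x'\|}{\sqrt d},\qquad U(y):=\Big(\frac d{\max(1,K(y))}\Big)^{1/2}.$$
The terms involving $\varphi$ in Proposition 1 are thus at most $C\,\Xi\,\|x'\|/\sqrt d$, where
$$\Xi=A\,U(L)+\sum_j(j+1)^3M_j^2\,U(j+1).$$
Take $r=2/(1-\delta)\in(2,3]$ and $p=2/\delta$, so that $1/r+1/p=1/2$. Lemma 6(b) and (c) give
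$$\|M_j^2\|_{L^r}\le C\big(Aq_j+k^{-3/2}q_j^{(1-\delta)/2}\big),$$
$$\|U(y)\|_{L^p}\le C\min\big\{\rho(0,y)^{-1/2},\ d^\delta\rho(0,y)^{-(1-2\delta)/2}\big\}.$$
Apply Hölder's inequality, pairing $Aq_j$ with the first entry of the minimum and the other term with the second. We have $\rho(0,y)\ge ce^{-y^2/2}/(1+y)$ and $1-\delta>1-2\delta$, so both resulting series are at most $Ce^{CL^2}$. Hence
$$\|\Xi\|_{L^2}\le Ce^{CL^2}\big(A+d^\delta k^{-3/2}\big).$$
Cauchy–Schwarz completes the proof. ∎

### C. Proof of Theorem 2

Let $\tau$ be the first $t$ with $\|u_t\|\le1/6$. On the event $\{t<\tau\}$, condition on $\mathcal F_t$ and the residuals of step $t$, and denote this conditional expectation by $\mathbf E'$. If $h=0$, then $\Psi(x_{t+1})\le\Psi(x_t)$ by (5).

Otherwise, divide (4) by $h$. This gives the setting above, with
$$m=\frac{(1-\gamma)x_t}h,\qquad \theta=\frac{\chi}{R\sqrt k}\le\frac{6\chi}{\sqrt k},\qquad hs\le|1-\gamma|\,\|u_t\|\sqrt{2/d}.$$
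By Lemma 2, the rescaled proximal step is given by a shrinkage function, which is conditionally deterministic in class (S). Proposition 2 and the homogeneity of $\Psi$ yield
$$\mathbf E'\Psi(x_{t+1})\le|1-\gamma|\Psi(x_t)+\frac{C\omega(1+\chi^2)e^{C\chi^2/k}}{k\sqrt d}\Big(|1-\gamma|\,\|u_t\|+\sqrt{\mathbf E'\|x_{t+1}\|^2}\Big).$$

We now average over $\chi$. By Jensen's inequality,
$$\mathbf E|1-\chi^2/b|\le\mathbf E|1-G^2|=\frac4{\sqrt{2\pi e}}<1 .$$
Convexity in $\eta$ then gives $\mathbf E[\,|1-\gamma|\mid\mathcal F_t]\le1$ for every $\eta_t\in[0,1]$. For $k\ge C$, Hölder's inequality and the chi-square moment generating function give
$$\big\|(1+\chi^2)(1+\chi^2/b)\,e^{C\chi^2/k}\big\|_{L^2}\le Cb\,e^{Cb/k}.$$
On $\{t<\tau\}$ we have $\|u_t\|>1/6$, and always $\|x_{t+1}\|\le1+\|u_{t+1}\|$. By Cauchy–Schwarz, on this event,
$$\mathbf E[\Psi(x_{t+1})\mid\mathcal F_t]\le\Psi(x_t)+\frac{C\omega b\,e^{Cb/k}}{k\sqrt d}\,\mathbf E\big[\|u_t\|^2+\|u_{t+1}\|^2\mid\mathcal F_t\big].$$
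All terms are integrable, since $\|x_{t+1}\|\le\|z_t\|$ and $\eta_t\le1$. Summing over $t<\min(\tau,T-1)$ and using (6), we get
$$\frac{\mathbf P(\tau<T)}{2\sqrt k}\le\mathbf E\Psi\big(x_{\min(\tau,T-1)}\big)\le\frac{C\omega e^{Cb/k}}{k\sqrt d}\,\mathrm{Reg}_n .$$
This is (2).

If $\mathbf P(\tau<T)\ge1/2$, then (2) gives $\mathrm{Reg}_n\ge c\,\omega^{-1}\sqrt{kd}\,e^{-Cb/k}$. Otherwise $\mathrm{Reg}_n\ge n/72$. In both cases the first batch alone contributes $b$. This proves (3). ∎

## V. The Upper Bounds: Proofs and Technical Details

The usual potential $\|u_t\|^2$ charges the noise in all $d$ coordinates in full. We use cubic potentials, which charge the noise in a coordinate in proportion to that coordinate's size. Both proofs use the Taylor bound
$$\|x+\Delta\|^3\le\|x\|^3+3\|x\|\langle x,\Delta\rangle+3\|x\|\|\Delta\|^2+\|\Delta\|^3,\tag{12}$$
which holds in every dimension. Until $\kappa_0\le1$ is fixed, the constants $c,C$ do not depend on it.

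### A. Proof of Theorem 1

Put $\kappa=\kappa_0/\sqrt k$ and $q=e^{-\kappa^2b/24}$, so that $\Lambda=b+\sqrt{kdq}\ge k/2$. The choice of $\eta$ gives
$$\eta\Big(1+\frac kb\Big)\le3\kappa_0^2,\qquad \frac{\eta q^2\sqrt d}{\kappa b}\le\kappa_0,\qquad \eta q\sqrt{\frac db}\le C\kappa_0.\tag{13}$$
Define
$$V(x)=\|x\|_3^3+\eta\kappa\|x\|^3,\qquad W(u)=\kappa\|u_S\|^3+V(u_N).$$
Condition on $\mathcal F_t$, and write $u=u_t$ and $u'=u_{t+1}$. We may assume $u\ne0$. With $\bar\chi=\chi/\sqrt b$, Lemma 1 gives
$$z-\xi=(1-\gamma)u+hY,\qquad \gamma=\eta\bar\chi^2,\quad h=\frac{\eta\bar\chi\|u\|}{\sqrt b},\quad \lambda_t=\eta\kappa\bar\chi\|u\|.$$
The moments of $\bar\chi$ are bounded uniformly in $b$.

**Relevant coordinates.** We have $u'_S=u_S+\Delta$, where $\Delta=-\gamma u_S+hY_S+\zeta$ and $\|\zeta\|\le\lambda_t\sqrt k$. Therefore
$$\mathbf E\langle u_S,\Delta\rangle\le-\eta\|u_S\|^2+\eta\kappa_0\|u\|^2,\qquad \big(\mathbf E\|\Delta\|^3\big)^{2/3}\le C\eta^2\Big(1+\frac kb\Big)\|u\|^2 .$$
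By (12) and (13),
$$\mathbf E\|u'_S\|^3\le(1-3\eta)\|u_S\|^3+C\kappa_0\eta\|u\|^3.\tag{14}$$

**Irrelevant coordinates.** Condition also on $\bar\chi$. Put $m=(1-\gamma)u_N$ and $\tilde Y=\mathcal S_{\kappa\sqrt b/2}(Y_N)$. Each $\tilde Y_i$ is centered, with $\|\tilde Y_i\|_{L^3}\le Cq$. Since $\lambda_t=h\kappa\sqrt b$,
$$|u'_i|\le\big(|m_i+h\tilde Y_i|-\lambda_t/2\big)_+\qquad(i\in N).$$
Let $B=\{i\in N:|m_i|>\lambda_t/2\}$. Taylor's formula for $(|\cdot|-\lambda_t/2)_+^3$ gives
$$\mathbf E\|u'_N\|_3^3\le\|m\|_3^3-\frac{\lambda_t}2\|m_B\|^2+C\sqrt d\,\|m\|h^2q^2+Cd\,h^3q^3 .$$
For the Euclidean norm, Minkowski's inequality gives
$$\big(\mathbf E\|u'_N\|^3\big)^{1/3}\le\|m_B\|+Chq\sqrt d,\qquad\text{where}\quad \|m_B\|^3\le\|m\|^3-\|m\|\,\|m_{N\setminus B}\|^2 .$$
Combining these bounds with (13), we obtain
$$\mathbf EV(u'_N)\le V(m)-\eta\kappa\min\Big(\frac{\bar\chi\|u\|}2,\|m\|\Big)\|m\|^2+C\kappa_0\eta\kappa(1+\bar\chi)^6\|u\|^3 .$$

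Now average over $\bar\chi$. For small $\kappa_0$ we have $\eta\le1/32$ and $\mathbf E|1-\gamma|^3\le1-2\eta$. By the Paley–Zygmund and Markov inequalities, $\mathbf P(1/2\le\bar\chi\le4)\ge1/8$. On this event $\|m\|\ge\|u_N\|/2$. Hence
$$\mathbf EV(u'_N)\le(1-2\eta)V(u_N)-\frac{\eta\kappa}{128}\|u_N\|^3+C\kappa_0\eta\kappa\|u\|^3.\tag{15}$$

**Summation.** Fix $\kappa_0$ small enough that (14) and (15) imply
$$\mathbf EW(u_{t+1})\le(1-2\eta)\,\mathbf EW(u_t)-c\eta\kappa\,\mathbf E\|u_t\|^3 .$$
Since $W(u_0)=\kappa\|\xi\|^3$, it follows that $\sum_{t\ge0}(1-2\eta)^{-t}\mathbf E\|u_t\|^3\le C\|\xi\|^3/\eta$. By Hölder's inequality,
$$\sum_{t\ge T}\mathbf E\|u_t\|^2\le\Big(\frac{C\|\xi\|^3}\eta\Big)^{2/3}\Big(\sum_{t\ge T}(1-2\eta)^{2t}\Big)^{1/3}\le\frac C\eta\,e^{-\eta T}\|\xi\|^2 .$$
Multiplying by $b$ proves the theorem. ∎

### B. Proof of Theorem 3

Here the constants may depend on $M$. Fix $t$, drop it from the notation, and put
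$$\kappa=\frac{\kappa_0\nu}{\sqrt k},\qquad \vartheta=\kappa_0\kappa,\qquad R=\|u\|+\sigma,\qquad \Sigma=\mathbf E\,aa^\top.$$
Given $\mathcal F_t$, we have $\|r\|_{L^2}\ge cR$ and $\|r\|_{L^6}\le CR$. Hölder's inequality then gives $\mathbf E|r|\ge cR$.

**The potential.** Correlations mix the relevant and irrelevant coordinates, so we use the infimal convolution
$$W_t(u)=\min_w\big\{\vartheta(\sigma+\|w\|)\|w\|^2+\|u-w\|_3^3\big\}\le\vartheta R\|u\|^2 .$$
Let $w$ be the minimizer, and put $o=u-w$ and $P=\vartheta(2\sigma+3\|w\|)$. The optimality condition is
$$p_i:=3o_i|o_i|=Pw_i .$$
So $o_i$, $w_i$ and $p_i$ have the sign of $u_i$. Consequently $|o_i|,|w_i|\le|u_i|$, $\|p\|_1=3\|o\|^2$ and $P\le3\vartheta R$.

**One step.** Write $u'=u-\eta ra+\zeta$, where $\zeta$ is the displacement caused by thresholding, so that $|\zeta_i|\le\lambda$. Put $\Delta_i=\lambda+\eta|ra_i|$, and note that $\|\Delta_i\|_{L^3}\le C\eta R$.

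If $i\in N$ and $|u_i|>\Delta_i$, then $p_i\zeta_i=-\lambda|p_i|$. For the other $i\in N$, we have $p_i\zeta_i\le-\lambda|p_i|+6|o_i|\Delta_i^2$. Therefore
$$\langle p,\zeta\rangle\le-3\lambda\|o\|^2+2\lambda\sqrt k\,P\|u\|+6\sum_i|o_i|\Delta_i^2 .$$
Also $\mathbf E[ra]=\Sigma u$, and
$$w^\top\Sigma u\ge\tfrac12u^\top\Sigma u-\tfrac12o^\top\Sigma o\ge c\|u\|^2-C\|o\|^2 .$$
Bound $W_t(u')$ by keeping the same $w$, and apply (12) in each coordinate. This gives
$$\begin{aligned}\mathbf EW_t(u')-W_t(u)\le{}&-c\eta P\|u\|^2-c\eta\kappa R\|o\|^2+C\eta\vartheta R\|o\|^2\\&+C\kappa_0\eta P\,\nu R\|u\|+C\eta^2R^2\sqrt d\,\|u\|+C\eta^3R^3d .\end{aligned}$$

For small $\kappa_0$, half of the second term absorbs the third. Both $\nu R\|u\|$ and $\nu^2R^2$ are at most $2\|u\|^2+2\nu^2\sigma^2$. So half of the first term absorbs the fourth, up to $C\eta\vartheta R\nu^2\sigma^2$. By the choice of $\eta$, the last two terms are at most
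$$C\kappa_0\eta\vartheta R\,\big(\nu R\|u\|+\nu^2R^2\big).$$
Either $\|w\|\ge\|u\|/2$ or $\|o\|\ge\|u\|/2$, and so
$$P\|u\|^2+\kappa R\|o\|^2\ge\tfrac14\vartheta R\|u\|^2 .$$
After fixing $\kappa_0$ small, the drift is thus at most $\eta\vartheta R(-c\|u\|^2+C\nu^2\sigma^2)$. Young's inequality, applied to $\nu^2\sigma^2\|u\|$, then gives
$$\mathbf EW_t(u')\le W_t(u)-c\eta\vartheta R\|u\|^2+C\eta\vartheta\nu^2\sigma^3.\tag{16}$$

**Summation.** Put $B_t=\sqrt k\,\mathbf EW_t(u_t)$ and $J_t=\mathbf E[(\|u_t\|+\sigma)\|u_t\|^2]$. Since $W_{t+1}\le W_t$ and $W_t(u)\le\vartheta R\|u\|^2$, inequality (16) implies
$$B_{t+1}\le(1-c\eta_t)B_t-c\eta_t\nu_tJ_t+C\eta_t\nu_t^3\sigma^3 .$$
Choose $C_0\ge4$ so large that $c\eta_t\ge4/(t+t_0)$. Then $\nu_{t+1}^{-8}(1-c\eta_t)\le\nu_t^{-8}$. Multiplying by $\nu_{t+1}^{-8}$ and summing, we get
$$\sum_{t<n}\nu_t^{-5}J_t\le Ct_0(\|\xi\|+\sigma)\|\xi\|^2+Cn\,\nu_n^{-3}\sigma^3 .$$
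For $n\ge t_0$, the average of $J_t$ over $n/2\le t<n$ is therefore at most
$$C\nu_n^7(\|\xi\|+\sigma)\|\xi\|^2+C\nu_n^2\sigma^3 .$$
The theorem is trivial if $\xi=0$ and $\sigma=0$. Otherwise, put $\varrho=\nu_n^2\|\xi\|$ and use
$$\|u\|^2\le\varrho^2+\frac{(\|u\|+\sigma)\|u\|^2}{\varrho+\sigma}.$$
The average of $\mathbf E\|u_t\|^2$ is then at most $C(\nu_n^4\|\xi\|^2+\nu_n^2\sigma^2)$. Since $\nu_n^2\le t_0/n$, the theorem follows. ∎

## VI. Conclusion

In online sparse regression, a symmetric convex regularizer reduces the regret of SGD from order $d$ to order $\sqrt{kd}$. Adaptive tuning and other convex penalties do not make the method attribute efficient, whereas mini-batches of order $k\log(d/k)$ do.

Several questions remain. We have not removed the factor $d^\delta$ for nonseparable penalties when $k$ is subpolynomial in $d$, and the lower bound requires $k$ to exceed a constant. It is also natural to ask whether a similar law governs nuclear-norm regularization.

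## Appendix: Auxiliary Lemmas

**Lemma 4.** For every $\mu$, we have $0\le\rho(\mu,y)-\rho(0,y)\le\mu^2/2$. Moreover, $[\rho(\mu,y)-\rho(0,y)]/\mathbf P(|G|\le y)$ is nonincreasing in $y$.

*Proof.* The ratio of the densities of $|\mu+G|$ and $|G|$ is $e^{-\mu^2/2}\cosh(\mu y)$, which is nondecreasing. So the ratio of their distribution functions increases from $e^{-\mu^2/2}$ to $1$. Both claims follow. ∎

**Lemma 5.** Let $Y\sim\mathcal N(0,I-vv^\top)$ with $\|v\|\le1$. The coordinates can be partitioned into a singleton and two blocks such that, on each block, the density of $Y$ is at most $\sqrt2$ times the standard normal density.

*Proof.* Take as the singleton the first index at which the partial sums of $v_i^2$ exceed $1/2$, or any index if there is none. The blocks consist of the indices before it and after it. On each block the covariance is at most $I$, and its determinant is at least $1/2$. ∎

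So, at the cost of a factor $\sqrt2$, the expectation of a nonnegative function of one block can be computed as if its $Y_i$ were independent standard normals.

**Lemma 6.** In the setting of Section IV-B, with $q_j$ and $U$ as in the proof of Proposition 2:

(a) Inequality (9) holds.

(b) For $1\le r\le3$, $\ \|M_j^2\|_{L^r}\le C\big(Aq_j+k^{1/r-2}q_j^{1/r}\big)$.

(c) For $1\le p<\infty$, $\ \|U(y)\|_{L^p}\le C_p\min\{\sqrt d,\ \rho(0,y)^{-1/2}\}$.

*Proof.* Write $e_B=f_B+\tilde e_B$, where
$$f_B(y)=\sum_{i\in B}c_i\big[\rho(m_i+\theta_i,y)-\rho(m_i,y)\big],\qquad \tilde e_B(y)=\sum_{i\in B}c_i\big[\mathbf 1\{|z_i|>y\}-\rho(m_i+\theta_i,y)\big].$$
Split $\tilde e_B$ into the three parts given by Lemma 5.

(a) We have $\sup|f_O|\le\alpha\min(\theta,1)$ and $\int|f_O|\le\alpha\theta$. Under the independent law, the terms of $\tilde e_O$ in a block are centered and independent. Each bracket has integrated variance at most $\frac12\mathbf E|G-G'|\le1$, where $G'$ is an independent copy of $G$. For the singleton, the expected integrated square of the bracket is at most $\mathbf E|Y_i-G|\le2$. Hence
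$$\mathbf E\int\tilde e_O^2\le6\sum_{i\in O}c_i^2\le\frac{6\beta}k,$$
and (9) follows.

(b) For $i\in I$ we have $|m_i|+\theta\le2L$. So both $\mathbf P(|z_i|>j)$ and $\rho(m_i+\theta_i,j)$ are at most $q_j$. Differentiating $\rho$ in its first argument gives $\sup_{y\ge j}|f_I(y)|\le\theta q_j$. The singleton contributes at most $Ck^{-2}q_j^{1/r}$ to $\|M_j^2\|_{L^r}$.

On a block, pass to the independent law and symmetrize with independent random signs $\epsilon_i$. Given $z$, the supremum over $y\ge j$ of $|\sum_i\epsilon_ic_i\mathbf 1\{|z_i|>y\}|$ is a maximum of partial sums, taken in decreasing order of $|z_i|$. By the Doob and Khintchine inequalities, the block contributes at most
$$C\Big\|\sum_ic_i^2\,\mathbf 1\{|z_i|>j\}\Big\|_{L^r},$$
where the sum runs over the indices of $I$ in the block. For independent $Z_i\ge0$, Rosenthal's inequality [20] states that
$$\Big\|\sum Z_i\Big\|_{L^r}\le C\Big(\sum\mathbf EZ_i+\big(\textstyle\sum\mathbf EZ_i^r\big)^{1/r}\Big).$$
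Since $\sum c_i^2\le2/k$ and $\sum|c_i|^{2r}\le2k^{1-2r}$, the claim follows.

(c) Clearly $U\le\sqrt d$. One of the blocks has $d'\ge(d-1)/2$ elements. By Lemma 4, under the independent law its contribution to $K(y)$ stochastically dominates a binomial variable $Z$ with parameters $d'$ and $\pi=\rho(0,y)$. For every integer $l\ge1$,
$$\mathbf E\max(1,Z)^{-l}\le2^l\,l!\ \mathbf E\frac1{(Z+1)\cdots(Z+l)}\le\frac{2^l\,l!}{(d'\pi)^l}.$$
Take $l\ge p/2$. ∎
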